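# Episodes Are Not Independent Samples: A Horizon Barrier for Plug-in Offline Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether model-based offline planning is harmed by the fact that its data are logged in episodes. Consider a time-homogeneous Markov Decision Process (MDP) with $S$ states, horizon $H$ and total reward at most $1$. The data are $K$ independent episodes of a fixed behavior policy with minimum visiting probability $d_m$. Write $k=Kd_m$.

- We construct MDPs of size polynomial in $H$ on which the plug-in planner loses $\Omega(\min\{1,H/k^2\})$, even though the behavior policy is uniformly random. The same planner is exactly optimal on independent samples with the same visit counts, and also after part of the log is discarded. For episodic data, this refutes the conjecture of Ren et al. (2021) that the factor $S$ can be removed from their bound.
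- For every MDP and behavior policy, we bound the loss by $\tilde O\big(k^{-1/2}+\min\{H/k,\ S/k^{3/2}\}\big)$, improving the known higher-order term $S/k$.
- For turn-based zero-sum games, we determine the coverage that the planner needs for constant accuracy: it is $k=\tilde\Theta(H)$.

The lower bounds rest on one observation: visit counts record which transitions were sampled, and finite-horizon dynamic programming can read that record.

## 1 Introduction

The plug-in planner estimates the transition law of each state-action pair by its empirical frequencies and then solves the estimated MDP. Ren et al. (2021) proved that, in a time-homogeneous MDP with total reward at most $1$, its suboptimality is

$$\tilde O\Big(\frac1{\sqrt k}+\frac Sk\Big),\qquad k=Kd_m. \tag{1}$$

The first term is minimax optimal. They conjectured that the factor $S$ in the second comes only from the analysis. The guarantee would then be nearly free of both the horizon and the size of the MDP.

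Their framework covers logged episodes and samples from a generative model alike, since it only asks that every pair be visited often enough. The two sources differ in one respect. With a generative model, the counts are fixed in advance. In an episode, each outcome decides which pairs are sampled next. This dependence is usually treated as an obstacle to proofs, and is removed by union bounds or subsampling. We ask whether it does any real damage:

> *Can the planner fail on well-covered episodes when it succeeds on independent samples with the very same counts?*

It can, even when the episodes are independent and all actions are chosen by fair coins.

- **Lower bound (Theorem 1).** The planner can lose a constant at $k=\lfloor\sqrt H\rfloor$, with two actions and $S=O(H^5)$. Redrawing the data with the same counts makes it exactly optimal. Hence no guarantee for this planner on episodes can be polylogarithmic in both $S$ and $H$.
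- **Upper bound (Theorem 2).** The term $S/k$ in (1) can be replaced by $\min\{H/k,\ S/k^{3/2}\}$.
- **Games (Theorem 3).** When some states belong to an opponent, the lower bound extends to $k$ of order $H/\log H$. This matches the upper bound up to logarithms.

For MDPs of polynomial size, these results place the required coverage between $\sqrt H$ and $H\log H$. We do not close that gap.

**Technique Overview.** Suppose a logged transition leads to a state $x$, and the rest of the episode adds $\Theta(H)$ samples at a state behind $x$. That state would otherwise have about $N=kH$ samples, so its estimated transition probability would lie close to the grid $\mathbb Z/N$. The extra samples move the estimate off the grid. We build a decision whose estimated value is positive only off the grid. The planner then sees a small bonus on the successors that appear in its sample, and on no others. It pays for a chance at this bonus, meets an unsampled successor, and pays again, $\Theta(H)$ times in total.

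For the upper bound, we show that deleting a small group of episodes barely changes the empirical optimal value. We then compare the data with two nested families of held-out groups.

**Organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 give the lower and upper bounds, Section 6 treats games, and Section 7 concludes. Complete proofs are in the appendices.

## 2 Related Work

Table 1 lists bounds for the plug-in planner in finite-horizon time-homogeneous tabular MDPs. Results stated for per-step rewards in $[0,1]$ are divided by $H$.

| Analysis | Data | Rewards | Suboptimality |
|---|---|---|---|
| Cui and Yang (2020) | Independent samples | At most $1/H$ per step | $\tilde O(\sqrt{\min\{H,S\}/k})$ |
| Yin and Wang (2021) | Episodes | At most $1/H$ per step | $\tilde O(k^{-1/2}+H^{3/2}S^{1/2}/k)$ |
| Ren et al. (2021) | Episodes | Total at most $1$ | $\tilde O(k^{-1/2}+S/k)$ |
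| Theorem 2 | Episodes | Total at most $1$ | $\tilde O(k^{-1/2}+\min\{H/k,S/k^{3/2}\})$ |
| Theorem 1 | Episodes, uniform policy | At most $1/H$ per step | $\Omega(\min\{1,H/k^2\})$, $S=\mathrm{poly}(H)$ |

*Table 1: Bounds for the plug-in planner, with $k=Kd_m$.*

**Planning from Independent Samples.** In discounted MDPs with a generative model, the plug-in planner is minimax optimal up to logarithms (Azar et al., 2013; Agarwal et al., 2020; Zurek and Chen, 2024). The leave-one-out arguments in the last two works use the independence of the data at different pairs.

**Dependent Data.** Li et al. (2024) restore independence by subsampling logged trajectories. Zhang et al. (2024) handle data-dependent counts in online learning by a union bound over count profiles. Karabag and Topcu (2023) give polynomial upper bounds for model-based methods with dependent samples. The failures on passive data shown by Xiao et al. (2022) and Liu (2026) come from rarely visited pairs. We know of no earlier example in which episodes from a fixed policy are worse for the planner than independent samples with equal counts.

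**Sources of the Techniques.** Singh and Yee (1994) showed that a greedy policy can pay a small value error at every step. A function that recognizes the sampled points is the standard form of overfitting in adaptive data analysis (Dwork et al., 2015). Our contribution is to make dynamic programming produce such a function from passively logged data. Lemma 2 below is a self-bounding form of the total variance arguments of Azar et al. (2013) and Ren et al. (2021). Nested held-out groups come from the theory of algorithmic stability (Feldman and Vondrák, 2019; Bousquet et al., 2020).

## 3 Problem Setup

**Notation.** The letters $c,C$ denote positive absolute constants that may change between lines. The symbols $\tilde O,\tilde\Theta$ hide logarithms. The norm $\|\cdot\|$ is the maximum over states and time steps.

### 3.1 Markov Decision Process

An MDP $\mathcal M$ has $S$ states, $A$ actions, horizon $H$ and initial distribution $\mu$. Each pair $(s,a)$ has a law for the reward and next state $(r,s')$, which does not depend on time. We write $P$ for the transition kernel.

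**Assumption 1 (Bounded Total Reward).** Rewards are nonnegative. They sum to at most $1$ along every path of at most $H$ transitions in the support of $\mathcal M$.

Let $V_h^*,Q_h^*$ be the optimal value functions, with $V^*_{H+1}=0$, and let $g_h(s,a)=V_h^*(s)-Q_h^*(s,a)\ge0$ be the gaps. The loss of a policy $\pi$ is

$$v^*-v^\pi=\mathbb E^\pi\sum_{h=1}^H g_h(s_h,a_h). \tag{2}$$

### 3.2 Offline Reinforcement Learning

The log $\mathcal D$ consists of $K$ independent episodes of one behavior policy. Each episode contributes $H$ transitions $(s,a,r,s')$. Let $n(s,a)$ be the number of transitions from $(s,a)$, and put

$$d_m=\min_{s,a}\frac{\mathbb E\,n(s,a)}{KH},\qquad k=Kd_m.$$

The empirical MDP $\widehat{\mathcal M}$ draws $(r,s')$ uniformly from the logged transitions of the current pair. An unvisited pair ends the episode with reward zero. We write $\hat P,\hat V,\hat Q$ for its kernel and optimal values.

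The *plug-in policy* $\hat\pi$ is the dynamic programming solution: it is greedy for $\hat Q_h$ at every step and state. All our results hold for every way of breaking ties.

## 4 A Lower Bound for Episodic Data

### 4.1 Two Control Datasets

To separate dependence from coverage, we compare $\mathcal D$ with two other datasets.

- The *redrawn log* has the same counts $n(s,a)$ as $\mathcal D$, but its transitions are fresh independent samples.
- The *trimmed log* keeps only the first $kH/2$ transitions of each pair in $\mathcal D$.

### 4.2 Theoretical Guarantee

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $H$ be a multiple of $20$, and let $k$ be an integer with $C\le k\le H/(C\log H)$. There is an MDP with $A=2$, $S\le Ck^2H^4$ and deterministic rewards in $[0,1/H]$, and a number $K=\mathrm{poly}(H)$, such that the uniformly random behavior policy has $Kd_m=k$. With probability at least $1-1/H$, all of the following hold.*

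1. *Every pair has $n(s,a)\ge kH/2$.*
2. *The plug-in policy of $\mathcal D$ satisfies $v^*-v^{\hat\pi}\ge c\min\{1,H/k^2\}$.*
3. *The plug-in policies of the redrawn log and of the trimmed log have loss zero.*

**Remark.** Part 1 is the coverage assumption of Ren et al., with $d_m/2$ in place of $d_m$. Take $k=\lfloor\sqrt H\rfloor$. Without the factor $S$, bound (1) would give a loss of $\tilde O(H^{-1/4})$, whereas the loss is at least a constant. So their conjecture fails for episodic data. More generally, the planner can miss the rate $\tilde O(k^{-1/2})$ until $k=\tilde\Omega(H^{2/3})$.

**Remark.** The theorem concerns the planner and is not an information-theoretic bound. As usual in worst-case lower bounds, the instance depends on the sample size. The theorem says nothing against the conjecture for a generative model.

### 4.3 Proof Sketch

The full proof is in Appendix A.1. There we use rewards in $[-1,1]$ and rescale at the end. Put

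$$L=\frac H{20},\quad N=kH,\quad p_0=\frac1{10L},\quad \kappa=\min\Big\{1,\frac{k^2}H\Big\},\quad \alpha=\min\Big\{1,\frac H{k^2}\Big\}.$$

Consider a state that is left with probability $p$ per step. After leaving, the agent earns $\kappa$ for $L$ steps and then $-\kappa$ for $L$ steps. With $t$ steps remaining, this state is worth

$$\Phi_t(p)=\sum_{j=1}^t p(1-p)^{j-1}z(t-j),\qquad z(t)=\kappa\max\{0,\min\{t,2L-t\}\}.$$

For the values of $t$ that we use, this function of $p$ has a single peak, whose location depends on $t$. By offering several entry times at suitable prices, we can place a peak between each two neighboring points of $\mathbb Z/N$ near $p_0$.

**Lemma 1 (Grid Detector).** *Let $\mathcal J=\{q\in\mathbb Z:|q-2k|\le k/50\}$. Under the conditions of Theorem 1, there are integers $t_q\in[9L,13L]$ and prices $b_q\in[0,L]$ such that $\Psi(p)=\max_{q\in\mathcal J}\{\Phi_{t_q}(p)-b_q\}$ satisfies, for absolute constants $0<c_1\le1\le C_1$:*

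1. *$\Psi(p)\le C_1\alpha$ for all $p\in[0,1]$;*
2. *$\Psi(p)\ge c_1\alpha$ if $q-Np\in[0.2,0.8]$ for some $q\in\mathcal J$;*
3. *$\Psi(p)\le0$ if $p>1.01p_0$, or if $Np$ is within $0.1$ of an integer.*

The MDP offers $L$ successive lotteries, each for a fee of order $\alpha$. Every lottery ticket has its own detector, with true parameter $p_0$. Since $Np_0=2k$ is an integer, all tickets are worthless.

In the log, a constant fraction of the drawn tickets have estimates off the grid, so every lottery looks profitable. Undrawn tickets still look worthless. When deployed, the policy draws new tickets, rejects them, and pays $L$ fees.

## 5 An Upper Bound for Episodic Data

### 5.1 Theoretical Guarantee

**Theorem 2.** *Let Assumption 1 hold, let $\delta\in(0,1)$, and put $\iota=\log(30SAHK/\delta)$. For every behavior policy with $d_m>0$, with probability at least $1-\delta$,*

$$v^*-v^{\hat\pi}\le C\left(\sqrt{\frac\iota k}+\min\Big\{\frac{H\iota}k,\ \frac{S\sqrt\iota}{k^{3/2}}\Big\}\right).$$

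**Remark.** Accuracy $\epsilon$ therefore requires only $k=\tilde O\big(\epsilon^{-2}+\min\{H/\epsilon,\ (S/\epsilon)^{2/3}\}\big)$. Bound (1) gives $\tilde O(\epsilon^{-2}+S/\epsilon)$. The behavior policy may depend on the history within an episode.

### 5.2 Proof Sketch

The full proof is in Appendix A.2. Call a model *admissible* if the law of each pair is supported within the support of its true law. Every empirical MDP with positive counts is almost surely admissible.

**Lemma 2 (Perturbation).** *Let $\mathcal M_0,\mathcal M_1$ be admissible. Let $V,Q$ be the optimal values of $\mathcal M_0$, and set $g_h=V_h(s)-Q_h(s,a)$ and $Y_h=r+V_{h+1}(s')-Q_h(s,a)$. Let $E_1$ denote the one-step expectation in $\mathcal M_1$ at the current pair.*

1. *Any policy run in $\mathcal M_1$, from any state and step, satisfies*
$$\mathbb E\sum_hY_h^2\le1+2\,\mathbb E\sum_h|g_h|+2\,\mathbb E\sum_h|E_1Y_h|.$$
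2. *Suppose $|E_1Y_h|\le\rho E_1Y_h^2+u$ for all $h,s,a$, where $0\le\rho\le1/4$ and $u\ge0$. Then the optimal values of the two models differ by at most $2\rho+2Hu$.*

Split the episodes into $F$ *folds* according to their index modulo $F$. Let $\hat V^{-I}$ be the empirical optimal value computed without fold $I$. Folds appear only in the analysis.

**Lemma 3 (Stability).** *If $8000H\le F\le k/(16\iota)$, then with probability at least $1-5SAHFe^{-\iota}$, every fold contains at least $kH/(4F)$ transitions of every pair, and*

$$\max_I\|\hat V-\hat V^{-I}\|\le C\sqrt{\frac\iota{Fk}}.$$

The difficult term in the loss is $(\hat P-P)(\hat V-V^*)$. For a fine fold $J$ inside a coarse fold $I$, write

$$\hat V-V^*=(\hat V^{-I}-V^*)+(\hat V^{-J}-\hat V^{-I})+(\hat V-\hat V^{-J}). \tag{3}$$

The first piece is independent of $I$, the second is independent of $J$, and the third is uniformly small. We use about $H$ coarse folds and about $k/\iota$ fine folds. The bound in terms of $S$ comes from a separate argument with an exponential potential.

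## 6 Extension to Turn-Based Games

In a turn-based zero-sum game, each state belongs to a maximizer or a minimizer. The Bellman equation takes a minimum at the minimizer's states. The plug-in policy $\hat\pi$ is the maximizer's greedy policy in the empirical game. Its loss is $v^*-\min_\nu v^{\hat\pi,\nu}$, where $\nu$ ranges over the minimizer's policies. The behavior policy acts for both players.

**Theorem 3.** *For turn-based zero-sum games:*

1. *Under the conditions of Theorem 2, the loss is at most $C(\sqrt{\iota/k}+H\iota/k)$ with probability at least $1-\delta$.*
2. *Theorem 1 holds with the loss in its part 2 bounded below by an absolute constant, throughout the range $C\le k\le H/(C\log H)$.*

The proof is in Appendix B.

**Remark.** When $S,A,K$ are polynomial in $H$, the coverage needed for small constant loss thus lies between $H/\log H$ and $H\log H$, up to constants. An opponent can turn the smooth peaks of Lemma 1 into corners, which are higher by a factor $k$. Any polynomial improvement of the coverage requirement $H$ for MDPs must therefore use the absence of an opponent.

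## 7 Conclusion

Coverage alone does not determine how well the plug-in planner performs. Episodes of a uniformly random policy can make it fail where independent samples with equal counts make it exact. In our example, subsampling changes the loss from a constant to zero, so it is more than a proof device.

Two quantitative questions remain for MDPs. In terms of the horizon, the coverage needed for constant accuracy lies between $H^{1/2}$ and $H$, up to logarithms. In terms of the number of states, it lies between $S^{1/10}$ and $S^{2/3}$.

## Appendix A Proof of the Main Theorems

### A.1 Proof of Theorem 1

We use the parameters of Section 4.3 and put $\theta=c_1\alpha/80$. Rewards lie in $[-1,1]$. Replacing each reward $r$ by $(1+r)/(2H)$ preserves all greedy policies when every pair is visited, and divides losses by $2H$. The constant $C$ of the theorem is taken large, so $k$, $L$ and $H/k$ are all large.

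**The instance.** Unless stated otherwise, rewards are zero and the two actions have the same effect. The *core* consists of the following states.

- The **sink** is absorbing.
- The **payout path** has $2L$ states and ends at the sink. Its first $L$ states pay $\kappa$ and the others pay $-\kappa$. Its first $t$ steps pay $z(t)$ in total.
- The **lock** has $L$ states. One action advances, with the last state leading to $u_1$. The other action leads to the sink.
- At each **hub** $u_1,\dots,u_L$, the action *stop* leads to the sink. The action *draw* pays $-\theta$ and leads to a uniformly random one of the $4LN$ tickets of that hub. Hub $u_i$ is scheduled for step $L+2i-1$, and its tickets for step $L+2i$.
- At a **ticket** $x$ of $u_i$, the action *reject* leads to $u_{i+1}$, or to the sink if $i=L$. The action *accept* leads to a private balanced binary decision tree with one leaf for each $q\in\mathcal J$. From leaf $q$, a private path with total reward $-b_q$ leads to the probe $y_x$. Its length is chosen so that an agent on schedule arrives with $t_q$ steps remaining.
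- At the **probe** $y_x$, action 1 (*try*) moves to the start of the payout path with probability $p_0$, and otherwise stays. Action 2 pays $-1$ and stays.

Tickets are scheduled by step $3L$, and probes after step $7L$. This leaves room for the tree and for spreading $b_q$ over $L$ steps.

Let $S_0$ be the number of core states other than hubs, and put $K=8NS_0$. We add *feeder paths* to provide coverage. The *long feeder* has $H-1$ states, and its last state moves to a uniformly random non-hub core state, which is reached at step $H$. Each hub also has its own feeder, which reaches it on schedule.

The initial distribution gives mass $1/2$ to the start of the lock, $1/4$ to the start of the long feeder, and $2N/K$ to the start of each hub feeder. The rest goes to the sink.

There are $O(kH^3)$ tickets, each with $O(kH)$ private states. Hence $S=O(k^2H^4)$ and $K=\mathrm{poly}(H)$.

Under the uniform policy, the long feeder gives every non-hub core pair a $\mathrm{Bin}(K,N/K)$ number of visits. Each hub-feeder pair has expected count exactly $N$. Hub pairs and long-feeder pairs have expected count at least $N$. Thus $Kd_m=N/H=k$.

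**Values of tickets.** Suppose a probe has exit probability $p$. Since $z$ is $1$-Lipschitz, $\Phi_t(p)\ge\Phi_{t-1}(p)-1$. By induction, action 2 never helps, and the optimal value with $t$ steps remaining is $\Phi_t(p)$. Accepting its ticket on schedule is therefore worth $\Psi(p)$.

In the true MDP, $\Psi(p_0)\le0$ by Lemma 1(3). So the lock, hubs and tickets have optimal value zero on schedule, and each *draw* has gap $\theta$.

**A typical log.** Call a ticket *entered* if some logged episode drew it at its hub and accepted it. Let $n_x$ be the number of tries at $y_x$ made by episodes from the long feeder.

The expected number of episodes that pass the lock is at most $K2^{-L}\le1$. An episode at a hub reaches the next hub with probability $1/4$. So the number of draws at each hub is binomial, with mean in $[N,1.5N]$.

Chernoff bounds and a union bound give the following facts, except with probability $\mathrm{poly}(H)e^{-cH/k}$.

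- **(a)** Every pair has at least $N/2$ visits, even if for non-hub core pairs we count only visits from the long feeder.
- **(b)** Every hub has at most $2N$ draws, of which at least $0.4N$ are followed by *accept*.
- **(c)** At every hub, at most $N/20$ draws repeat an earlier draw. Indeed, each of the first $2N$ draws is a repeat with conditional probability at most $1/(2L)$.
- **(d)** Every ticket has $|n_x-N|\le L/2$. For one ticket, the failure probability is at most $2e^{-L^2/(12N)}$.
- **(e)** For every episode and every $t\in[9L,13L]$, action 1 is used between $4L$ and $7L$ times in the last $t$ steps.

These facts depend only on the initial states, the action sequences, the hub draws and the jumps from the long feeder. Condition on all of these, and assume (a)–(e). The remaining randomness is in the outcomes of tries, which are independent across probes.

Fact (a) proves part 1. It also implies that all rewards and all deterministic transitions are learned exactly. Let $\hat p_x$ be the estimated exit probability at $y_x$.

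**Tickets that were not entered.** Here $\hat p_x=q/n_x$ for an integer $q$. If $\hat p_x\le1.01p_0$, then (d) gives

$$|N\hat p_x-q|=\hat p_x|N-n_x|\le0.0505.$$

So by Lemma 1(3), whatever the outcomes of the tries,

$$\Psi(\hat p_x)\le0\quad\text{for every ticket that was not entered.} \tag{4}$$

**Entered tickets.** By (c), at most $N/10$ draws at a hub involve a ticket drawn more than once. By (b), each hub therefore has at least $0.3N$ tickets that were drawn exactly once and then accepted.

Fix such a ticket. Its episode uses action 1 some number $\ell\in[4L,7L]$ of times from its arrival at the probe onward. With probability $(1-p_0)^\ell\ge0.3$, it never leaves the probe.

Independently, the number $q$ of exits among the other $n_x$ tries is binomial. Its mean is within $1/20$ of $2k$, and its variance is at most $3k$. By Chebyshev's inequality, $q\in\mathcal J$ with probability at least $2/3$.

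When both events occur, $\hat p_x=q/(n_x+\ell)\in[0.98p_0,1.01p_0]$. Also $n_x+\ell-N\in[3.5L,7.5L]$. Hence

$$q-N\hat p_x=\hat p_x(n_x+\ell-N)\in[0.34,0.76],$$

and Lemma 1(2) gives $\Psi(\hat p_x)\ge c_1\alpha$.

This happens with probability at least $0.2$, independently across the tickets considered. Except with probability $Le^{-cN}$, every hub has at least $N/20$ such tickets. By (b), they carry empirical mass at least $1/40$.

**Proof of part 2.** Let $W_i$ be the empirical optimal value of $u_i$ on schedule, with $W_{L+1}=0$. Then

$$W_i=\max\Big\{0,\ -\theta+\sum_x\hat P(x\mid u_i,\text{draw})\max\{\Psi(\hat p_x),W_{i+1}\}\Big\}. \tag{5}$$

The second entry is at least $-\theta+c_1\alpha/40=\theta>0$. So $\hat\pi$ passes the lock and draws at every hub that it reaches. By (4), it rejects every non-entered ticket of $u_1,\dots,u_{L-1}$. All these preferences are strict.

Now run $\hat\pi$ in the true MDP from the lock. Each draw hits an entered ticket with probability at most $2N/(4LN)=1/(2L)$. So the policy makes $L$ draws with probability at least $1/2$. The lock has initial mass $1/2$, so (2) gives a loss of at least $L\theta/4$. After rescaling, this is $\theta/160=c\alpha$.

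**Proof of part 3.** In the trimmed log, every probe has exactly $N/2$ tries. Thus $N\hat p_x$ is an integer, and $\Psi(\hat p_x)\le0$ for all $x$. Backward induction in (5) shows that *stop* is strictly preferred at every hub.

In the redrawn log, (4) still holds because it used only the counts. Each hub has at least $N/2$ fresh draws, and each of them hits an entered ticket with probability at most $1/(2L)$. Except with probability $Le^{-cN}$, entered tickets have empirical mass at most $c_1/(160C_1)$ at every hub. If $W_{i+1}=0$, Lemma 1(1) then bounds the second entry of (5) by $-\theta/2$. Again *stop* is strictly preferred at every hub.

A greedy policy that stops at the hubs has loss zero. Both actions are optimal on the lock, on the feeders and at the sink, and at step $H$ the policy maximizes an exactly known reward.

The total failure probability is $\mathrm{poly}(H)e^{-cH/k}$, which is at most $1/H$ for large $C$. ∎

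### A.2 Proof of Theorem 2

For a fixed set $J$ of episodes and a pair $(s,a)$, let $n_J$ be the number of transitions of that pair in $J$. Let $E_J$ be the average over them. We write $E$ for the true one-step expectation and $\hat E$ for the average over the whole log.

**Lemma 4 (Concentration with Random Counts).** *Let $Z(r,s')\in[0,1]$ be a function independent of the episodes in $J$. Let $\sigma^2$ be its true variance at $(s,a)$, and fix $\tau\in(0,1]$. With probability at least $1-3e^{-\iota}$, either $n_J=0$ or*

$$|E_JZ-EZ|\le\tau\sigma^2+\frac\iota{\tau n_J},\qquad \sigma^2\le2E_J(Z-EZ)^2+\frac{2\iota}{n_J}.$$

Put $\lambda=\sqrt{\iota/k}$. We may assume $\lambda\le1/8$, since the loss is at most $1$. The events used below have total failure probability at most $30SAHKe^{-\iota}=\delta$, and we work on their intersection.

**Step 1: the optimal value is accurate.** Each episode contributes between $0$ and $H$ to a count. So a Chernoff bound gives $n(s,a)\ge kH/4$ for all pairs.

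Let $Y_h=r+V^*_{h+1}(s')-Q_h^*(s,a)$, $e_h=\hat EY_h$ and $\sigma_h^2=EY_h^2$. Lemma 4 with $\tau=\lambda$ gives

$$|e_h|\le\lambda\sigma_h^2+\frac{4\lambda}H\le2\lambda\hat EY_h^2+\frac{5\lambda}H. \tag{6}$$

Put $\Delta=\hat V-V^*$. Lemma 2(2) yields $\|\Delta\|\le\eta:=14\lambda$.

At an action chosen by $\hat\pi$ we have $\hat Q_h=\hat V_h$, and therefore

$$g_h=e_h+\hat P\Delta_{h+1}-\Delta_h. \tag{7}$$

Run $\hat\pi$ in the true MDP, and let $G=\mathbb E\sum_hg_h\le1$ and $T=\mathbb E\sum_h|e_h|$. Lemma 2(1), with both models equal to $\mathcal M$, gives $\mathbb E\sum_h\sigma_h^2\le3$. By (6), $T\le7\lambda$.

**Step 2: the bound in terms of $H$.** Put $F_1=8000H$. If $F_1>k/(16\iota)$, then $H\iota/k$ exceeds an absolute constant and this bound is trivial. Otherwise let $F_2$ be the largest multiple of $F_1$ that is at most $k/(16\iota)$. Then $F_2\ge k/(32\iota)$, and each of the $F_2$ fine folds $J$ lies in one coarse fold $I(J)$.

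Lemma 3 gives, for coarse $I$ and fine $J$,

$$\|\hat V-\hat V^{-I}\|\le C\lambda/\sqrt H,\qquad\|\hat V-\hat V^{-J}\|\le C\lambda^2\le C\lambda/\sqrt H. \tag{8}$$

Let $f(s')$ be independent of a fold $J$ in either partition, and let $F$ be the number of folds in that partition. Rescale $f$ to $[0,1]$ and apply Lemma 4 with $\tau=\lambda\sqrt{F/H}$. Since $n_J\ge kH/(4F)$, we get

$$|(E_J-E)f|\le9\|f\|\,\lambda\sqrt{F/H}. \tag{9}$$

Put $w_J=n_J/n(s,a)$. With all functions taken at step $h+1$, decomposition (3) gives

$$\begin{aligned}(\hat P-P)\Delta={}&\sum_Iw_I(E_I-E)(\hat V^{-I}-V^*)\\&+\sum_Jw_J(E_J-E)(\hat V^{-J}-\hat V^{-I(J)})\\&+\sum_Jw_J(E_J-E)(\hat V-\hat V^{-J}).\end{aligned}$$

The functions in the first sum have norm at most $C\lambda$, so (9) bounds that sum by $C\lambda^2$. Those in the second have norm at most $C\lambda/\sqrt H$, so (9) bounds it by $C\lambda/H$. The third sum is at most $C\lambda^2$ by (8). Hence, for all $h,s,a$,

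$$|(\hat P-P)\Delta_{h+1}|\le C(\lambda^2+\lambda/H). \tag{10}$$

Sum (7) along the true trajectory. The terms $P\Delta_{h+1}-\Delta_h$ telescope in expectation, which leaves

$$G\le\eta+T+C(H\lambda^2+\lambda)\le C(\lambda+H\lambda^2).$$

**Step 3: the bound in terms of $S$.** Realize the successive next states observed at a pair as an initial segment of an infinite i.i.d. sequence. Let $P_n$ be the empirical law of its first $n$ terms. Agrawal (2020, Theorem I.3) proves that

$$\mathbb E\,e^{t\,\mathrm{KL}(P_n\|P)}\le(1-t/n)^{-(S-1)}\qquad(0\le t<n).$$

The sequence $P_n$ is a reverse martingale, so convex functions of it are reverse submartingales (see Manole and Ramdas, 2023). Put $n_0=\lceil kH/4\rceil$ and $D=8(S+\iota)/(kH)$. The maximal inequality with $t=n_0/2$ gives

$$\Pr\Big(\sup_{n\ge n_0}\mathrm{KL}(P_n\|P)>D\Big)\le2^{S-1}e^{-n_0D/2}\le e^{-\iota}.$$

So we may assume $\mathrm{KL}(\hat P\|P)\le D$ at every pair.

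Let $U_h=\exp(\Delta_h/\eta)\in[1/3,3]$. The Donsker–Varadhan inequality gives $\hat P\Delta_{h+1}/\eta\le D+\log PU_{h+1}$. Combining this with (7) and $e^x\ge1+x$, we obtain

$$PU_{h+1}\ge U_h\exp\Big(\frac{g_h-|e_h|}\eta-D\Big)\ge U_h+\frac{g_h}{3\eta}-3\Big(\frac{|e_h|}\eta+D\Big).$$

Sum along the true trajectory and use $U_{H+1}=1$. This gives

$$G\le3\eta+9T+9\eta HD\le C\lambda(1+S/k).$$

Steps 2 and 3 together prove the theorem. ∎

## Appendix B Proof for Turn-Based Games

### B.1 Upper Bound

In a game, $g_h=V_h-Q_h$ is nonnegative at the maximizer's states and nonpositive at the minimizer's. The proof of Lemma 2 in Appendix C.2 covers this case. The proofs of Lemma 3, (6), $\|\Delta\|\le\eta$ and (10) use optimality only through Lemma 2, so they apply unchanged.

Run $\hat\pi$ against a best response in the true game. The loss is $G=\mathbb E\sum_hg_h\ge0$. At the minimizer's states $\hat Q_h\ge\hat V_h$, so (7) holds with "$\le$" at every step. Summing as before gives

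$$G\le\eta+T+C(H\lambda^2+\lambda).$$

It remains to bound $T$. The same inequality gives $\max\{g_h,0\}\le|e_h|+2\eta$. Since $G\ge0$, it follows that $\mathbb E\sum_h|g_h|\le2T+4H\eta$. By (6) and Lemma 2(1),

$$T\le\lambda(1+4T+8H\eta)+4\lambda.$$

As $\lambda\le1/8$, we get $T\le C(\lambda+H\lambda^2)$, which proves part 1. ∎

### B.2 Lower Bound

Use the instance of Appendix A.1 with $\kappa=k/H$ and $\alpha=1$. Put $p_q^-=(q-0.9)/N$ and $p_q^+=(q-0.1)/N$.

Give each leaf $q$ to the minimizer, who chooses between two private paths to the probe. One arrives with $9L$ steps remaining and costs $\Phi_{9L}(p_q^-)$. The other arrives with $13L$ steps remaining and costs $\Phi_{13L}(p_q^+)$. All other states belong to the maximizer. Accepting a ticket is now worth

$$\Psi(p)=\max_{q\in\mathcal J}\min\big\{\Phi_{9L}(p)-\Phi_{9L}(p_q^-),\ \Phi_{13L}(p)-\Phi_{13L}(p_q^+)\big\}.$$

By (11) below, $\Phi_{9L}$ increases on $[0,1/(9L)]$ and $\Phi_{13L}$ decreases on $[1/(11L),1]$. So the $q$-th minimum is nonpositive outside $(p_q^-,p_q^+)$.

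For $p\in[0.98p_0,1.01p_0]$, we have $1-jp\ge0.09$ if $j<9L$, and $1-jp\le-0.07$ if $j>11L$. By (11), the two slopes on this interval are $\Theta(\kappa L^2)$ and $-\Theta(\kappa L^2)$. Since $\kappa L^2/N=1/400$, all three conclusions of Lemma 1 hold with $\alpha=1$.

The rest of Appendix A.1 uses only those conclusions and the fact that probes are entered on schedule with between $9L$ and $13L$ steps remaining. Against a minimizer who is optimal in the true game, all gaps along the trajectory are nonnegative. So the loss is again at least $\theta/160$, now an absolute constant. The arguments for the two control datasets are unchanged. ∎

## Appendix C Proof of Technical Lemmas

### C.1 Proof of Lemma 1

Let $f_j(p)=p(1-p)^{j-1}$. Then

$$f_j'(p)=(1-p)^{j-2}(1-jp),\qquad f_j''(p)=-(j-1)(1-p)^{j-3}(2-jp). \tag{11}$$

For $t\in[9L,13L]$, the function $\Phi_t$ is a positive combination of the $f_j$ with $t-2L<j<t$. Its total weight is $\kappa L^2$, and every index satisfies $7L<j<13L$. Hence

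$$c\kappa L^3\le-\Phi_t''\le C\kappa L^3\quad\text{on }[0,1/(7L)], \tag{12}$$

and $\Phi_t$ is nonincreasing on $[1/(7L),1]$.

Fix $q\in\mathcal J$, and put $p^-=(q-0.9)/N$ and $p^+=(q-0.1)/N$. For large $k$, both lie in $[0.98p_0,1.01p_0]\subset(1/(11L),1/(9L))$. Let $R_t=\Phi_t(p^+)/\Phi_t(p^-)$. By (11), $R_{9L}>1>R_{13L}$.

For $t\ge2L$ we have $\Phi_{t+1}(p)=(1-p)\Phi_t(p)$, so

$$\frac{R_{t+1}}{R_t}=\frac{1-p^+}{1-p^-}\ge1-\frac1N.$$

Let $t_q$ be the first $t\ge9L$ with $R_t\le1$, and put $b_q=\Phi_{t_q}(p^-)\le\kappa L$. The function $\psi=\Phi_{t_q}-b_q$ then satisfies

$$\psi(p^-)=0,\qquad 0\ge\psi(p^+)\ge-\frac{\kappa L}N=-\frac{\alpha k}{20H}.$$

By (12), on $[p^-,p^+]$ the function $\psi$ exceeds its chord by $\Theta(\kappa L^3)(p-p^-)(p^+-p)$. Now $\kappa L^3/N^2=\alpha/8000$, and $k/H$ is as small as we wish. Thus $\psi\le C_1\alpha$ on $[p^-,p^+]$, and $\psi(p)\ge c_1\alpha$ when $q-Np\in[0.2,0.8]$.

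The function $\psi$ is positive somewhere inside $(p^-,p^+)$ and nonpositive at both ends. By concavity it is nonpositive on the rest of $[0,1/(7L)]$, and by monotonicity it stays nonpositive beyond. Taking the maximum over $q$ gives all three claims. ∎

### C.2 Proof of Lemma 2

Start at state $s$ and step $h_0$, and let $X_h=\sum_{j=h_0}^{h-1}r_j+V_h(s_h)$. A path in $\mathcal M_1$ followed by a path in $\mathcal M_0$ lies in the support of $\mathcal M$. So both $X_h$ and $X_h-g_h$ lie in $[0,1]$. Since $X_{h+1}=X_h-g_h+Y_h$,

$$X_{h+1}^2-X_h^2\ge Y_h^2+2(X_h-g_h)Y_h-2|g_h|.$$

Summing and taking expectations gives part 1.

For part 2, write $\Gamma=\mathbb E\sum_h|g_h|$ and $T=\mathbb E\sum_h|E_1Y_h|$. The hypothesis and part 1 give $T\le\rho(1+2\Gamma+2T)+Hu$. Since $\rho\le1/4$,

$$T\le2\rho+2Hu+\Gamma.$$

The expected return of the policy in $\mathcal M_1$ is $V_{h_0}(s)+\mathbb E\sum_hE_1Y_h-\mathbb E\sum_hg_h$.

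If $g_h\ge0$ along all trajectories, this return is at most $V_{h_0}(s)+2\rho+2Hu$. This applies to every policy in an MDP. In a game, it applies to every maximizer when the minimizer plays optimally for $\mathcal M_0$.

If $g_h\le0$ along all trajectories, the return is at least $V_{h_0}(s)-2\rho-2Hu$. This applies whenever the maximizer plays optimally for $\mathcal M_0$. The two bounds prove part 2. ∎

### C.3 Proof of Lemma 4

Condition on the episodes outside $J$, and let $Y=Z-EZ$. We have $e^x\le1+x+x^2$ on $[-1,1]$ and $e^{-x}\le1-x/2$ on $[0,1]$. So each of

$$e^{\tau Y-\tau^2\sigma^2},\qquad e^{-\tau Y-\tau^2\sigma^2},\qquad e^{\sigma^2/2-Y^2}$$

has true mean at most $1$.

List the transitions of $J$ in the order of generation. For each expression, the running product over transitions from $(s,a)$ is a supermartingale starting at $1$. By Markov's inequality, its final value exceeds $e^\iota$ with probability at most $e^{-\iota}$. Taking logarithms and dividing by $n_J$ proves the lemma. ∎

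### C.4 Proof of Lemma 3

Put $\tau=\sqrt{F\iota/k}\le1/4$. Since $F\le K$, each fold has between $K/(2F)$ and $2K/F$ episodes.

Fix a pair and let $\bar n=\mathbb E\,n(s,a)\ge kH$. A fold count is a sum of independent variables in $[0,H]$, and its mean is at least $8H\iota$. By Chernoff bounds, it lies in $[\bar n/(4F),4\bar n/F]$ except with probability $2e^{-\iota}$. On these events, every fold $J$ satisfies

$$n_J\ge\frac{kH}{4F},\qquad w_J:=\frac{n_J}{n(s,a)}\le\frac{16}F,\qquad\frac\iota{n_J}\le\frac{4\tau^2}H.$$

For every $J,h,s,a$, apply Lemma 4 to $Z_J=r+\hat V^{-J}_{h+1}(s')$. This function is independent of fold $J$, and lies in $[0,1]$ by Assumption 1. The total failure probability is at most $5SAHFe^{-\iota}$. The rest of the proof is deterministic.

Let $\beta=\max_I\|\hat V-\hat V^{-I}\|$. Fix $I,h,s,a$, put $Z=Z_I$, and let $\sigma^2$ be its true variance. For every $J$ we have $|Z-Z_J|\le2\beta$. The centered functions then differ by at most $4\beta$, and their squares by at most $8\beta$. With $\zeta=24\beta+4\tau/H$, Lemma 4 therefore implies, for every fold $J$,

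$$|E_JZ-EZ|\le\tau\sigma^2+\zeta,\qquad\sigma^2\le2E_J(Z-EZ)^2+\zeta. \tag{13}$$

Let $E_{-I}$ be the average over transitions outside $I$. It is a convex combination of the $E_J$, so it also satisfies (13).

Put $d=E_{-I}Z-EZ$ and $Y=Z-E_{-I}Z$. We have $d^2\le|d|\le\sigma^2/4+\zeta$, and hence

$$\sigma^2\le2E_{-I}Y^2+2d^2+\zeta\le2E_{-I}Y^2+\frac{\sigma^2}2+3\zeta.$$

Since $w_I\le1/2$, this gives $\sigma^2\le8\hat EY^2+6\zeta$. Because $E_{-I}Y=0$,

$$|\hat EY|=w_I|E_IZ-E_{-I}Z|\le\frac{32}F(\tau\sigma^2+\zeta)\le\frac{256\tau}F\hat EY^2+\frac{80\zeta}F.$$

This is the hypothesis of Lemma 2(2), with $\mathcal M_0$ the empirical MDP without fold $I$ and $\mathcal M_1=\widehat{\mathcal M}$. Applying that lemma and maximizing over $I$, we obtain

$$\beta\le\frac{512\tau+160H\zeta}F=\frac{1152\tau}F+\frac{3840H}F\,\beta.$$

Since $F\ge8000H$, the last coefficient is below $1/2$. Therefore $\beta\le2304\tau/F=2304\sqrt{\iota/(Fk)}$. ∎
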